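# On Stationary Models and Scaling Policy Selection in Distributed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trials are needed to choose an $\epsilon$-optimal policy from a class $\Pi$ in a distributed Markov Decision Process with $n$ agents and local rewards, when policies may read the joint state. As in the work of Bagnell and Ng, the graph is known and an exploration policy is given. The horizon, local sizes and exploration quality are held fixed. Their Theorem 4.3 states that planning in the maximum likelihood model needs $O(\log n)$ trials for any class. We show that the statement is false in this generality, and that no other estimator of the same transition tables can restore it. Every learner that fits stationary factored dynamics without seeing $\Pi$, and then plans with the true rewards, needs $\Omega(\sqrt n/\epsilon)$ trials in the worst case, even for two policies and agents with independent dynamics. The optimal worst-case rate for such learners is $\Theta(\sqrt n/\epsilon+\min\{n,\log|\Pi|\}/\epsilon^2)$. Fitting a separate table for each time step from disjoint observations replaces the term $\sqrt n/\epsilon$ by $\log n$, although the true dynamics are stationary. The resulting rate is optimal among all learners that use the exploration data.

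## 1 Introduction

Large cooperative systems often have local dynamics but are run by rules that use global information. The machines in a data center may fail independently, for example, while the operator's rule is to shed load everywhere once the number of working machines crosses a threshold. Given logs from such a system and a list of candidate rules, we would like to pick the best rule using an amount of data that hardly grows with the system.

The usual method is to estimate each agent's transition table and compare the rules in the estimated Markov Decision Process (MDP). General guarantees for factored MDPs are polynomial in the number of agents $n$ [5, 7, 10, 18]. Guarantees for networked systems avoid this cost under locality conditions on the policy or the closed loop [4, 14]. Bagnell and Ng [2, Theorem 4.3] state a bound with neither drawback: with local rewards and an exploration policy, $O(\log n)$ trials suffice for the maximum likelihood model to select a near-optimal member of any policy class.

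Their proof uses the claim that one agent's state has only an $O(1/n)$ effect on the value of any policy. This holds when each agent reads only its own neighborhood, and our results do not contradict that case. It fails for threshold rules like the one above. We ask how much of the theorem can be recovered.

In Section 3 we show that every estimator of the stationary transition tables needs $\Omega(\sqrt n)$ trials if the model is to rank two policies that the estimator was not shown. The reason is that a simulated trajectory can use one estimated probability twice, which squares its error. The squared errors add up over agents to about $n/m$ after $m$ trials, while the system's own fluctuations are only of order $\sqrt n$.

In Section 4 we show that $\sqrt n$ is the exact price of stationarity, and that a model with a separate table for each time step avoids it. This model achieves $O(\log n)$ for classes of polynomial size and, with two actions per agent, for classes of bounded VC dimension. Thus imposing a true structural fact on the model can raise the sample complexity exponentially. Section 5 gives an explicit example in which maximum likelihood picks the wrong one of two policies with probability at least $0.98$.

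Several ingredients come from earlier work. Mannor et al. [12] analyze the bias of plug-in value estimates in tabular MDPs. Our hard policies carry out a version of the identity test for product distributions [3], and a related square-root threshold occurs in sample amplification [1]. Evaluating a whole class on shared random scenarios is due to Kearns, Mansour and Ng [11] and Ng and Jordan [13]. Closest to our upper bounds, Kalyanakrishnan et al. [9] write an empirical tabular model as an average of such scenarios and apply an argument of Hoeffding [8]. We adapt that argument to factored models.

The main new results are the lower bound for all stationary estimators and the matching bias bound. They complement the separation of Sun et al. [17], in which model-based methods are exponentially better than model-free ones on factored MDPs.

## 2 Preliminaries

We use the model of [2]. Each of $n$ agents has a finite state space $S$, a finite action space $A$, and a known neighborhood $\mathrm{neigh}(i)\ni i$ of size at most $B$. A **row** is a triple $c=(i,s^{(\mathrm{neigh}(i))},a^{(i)})$, and $c_i(s,a)$ denotes the row that agent $i$ uses in joint state $s$ under joint action $a$. Each row has an unknown distribution $p_c$ on $S$, and

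$$p(s_{t+1}\mid s_t,a_t)=\prod_{i=1}^n p_{c_i(s_t,a_t)}\big(s_{t+1}^{(i)}\big).\tag{1}$$

Together the tables have at most $d=n|S|^{B+1}|A|$ entries.

The initial distribution $\mathcal D$ is known. The local rewards $R_i(s^{(i)},a^{(i)})\in[0,1]$ are deterministic and are observed individually. A policy is a map $\pi:S^n\to A^n$, with utility

$$U_M(\pi)=\mathrm E\Big[\frac1n\sum_{t=1}^T\sum_{i=1}^nR_i\big(s_t^{(i)},a_t^{(i)}\big)\Big]\in[0,T].$$

A trial records $T$ steps, including the outcome of the last transition. An exploration policy, which may be randomized, has **coverage** $\kappa$ if each row is used during a trial with probability at least $\kappa$. (In the notation of [2], $\kappa=\nu\rho^B$.) A learner **succeeds** on a class $\Pi$ if it outputs $\hat\pi\in\Pi$ with $U_M(\hat\pi)\ge\max_{\pi\in\Pi}U_M(\pi)-\epsilon$.

**Definition.** A **stationary-model learner** collects $m$ trials and chooses a distribution $\hat p_c$ for every row, by any deterministic or randomized rule that does not see $\Pi$. Let $\hat M$ be the MDP of the form (1) with these tables, the true rewards and the true initial distribution. The learner outputs a maximizer of $U_{\hat M}$ over $\Pi$.

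Once every local reward has been observed, the algorithm of [2] acts as such a learner. So do its smoothed, shrinkage and posterior-sampling variants, including those that share information between agents.

**Definition.** An MDP is **simple** if $S=A=\{0,1\}$, $T=3$, $\mathrm{neigh}(i)=\{i\}$, every agent starts in state 1, $R_i(s^{(i)},a^{(i)})=a^{(i)}$, and the uniformly random policy has coverage $1/8$.

All our lower bounds use simple MDPs. Their radius of influence, in the sense of [2], is $r(T)=1$. When $A=\{0,1\}$, the VC dimension of $\Pi$ means that of the functions $(s,i)\mapsto\pi_i(s)$.

We use some standard facts about divergences [19]. The squared Hellinger distance $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ is convex in each argument and subadditive over products. It satisfies $\mathrm{TV}^2\le h^2\le\min\{2,\chi^2\}$.

For $0<\eta\le1/2$, coins with success probabilities $(1\pm\eta)/2$ have KL divergence $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$. By Pinsker's inequality, the laws $P_\pm$ of $3m$ independent flips therefore satisfy

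$$\mathrm{TV}(P_+,P_-)\le\eta\sqrt{9m/2}.\tag{2}$$

We seek tight dependence on $n$, $\epsilon$ and the size of the class. We do not optimize the other parameters or consider computation.

## 3 Stationary models hardness result

We begin with a lemma showing that a threshold detects a small shift in the mean of a sum, whatever its variance.

**Lemma 3.1:** *Let $Z$ be a sum of $k$ independent random variables, each confined to an interval of length 1, and let $\sigma^2$ be its variance.*

1. *If $\mathrm EZ=0$ and $\sigma>0$, then $\Pr(Z\le0)\ge\frac12-\frac1\sigma$.*
2. *If $\mathrm EZ\ge\Delta$ and $9\le\Delta\le\sqrt k$, then $\Pr(Z\le0)\le\frac12-\frac{\Delta}{4\sqrt k}$.*

**Proof.** Let $Y_i$ be the centered summands. The Berry–Esseen theorem says that the distribution function of $\sum_iY_i/\sigma$ differs from the standard normal distribution function $\Phi$ by at most $\sum_i\mathrm E|Y_i|^3/\sigma^3$ (see [16] for a better constant). Here this is at most $1/\sigma$, which gives part 1.

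For part 2, if $\sigma\le\Delta/2$ then Chebyshev's inequality gives $\Pr(Z\le0)\le1/4$, which suffices. Otherwise we use $\Phi(-u)\le\frac12-0.238u$ for $0\le u\le2$ to get

$$\Pr(Z\le0)\le\frac12-\frac{0.238\Delta-1}{\sigma}\le\frac12-\frac{\Delta}{8\sigma}.$$

The claim follows from $\sigma\le\sqrt k/2$. $\square$

**Theorem 3.2:** *Let $30/\sqrt n\le\epsilon\le1/64$. Consider any stationary-model learner, choosing its actions in any way, whose number of trials satisfies*

$$1\le m\le\frac{\sqrt n}{2\cdot10^5\,\epsilon}.$$

*Then there are a simple MDP and a class of two policies on which it fails with probability at least $0.49$.*

**Proof.** Put $k=\lfloor n/4\rfloor$. The hypotheses imply $k\ge n/9>10^5$, $\epsilon\ge10/\sqrt k$ and $m\le\sqrt k/(60000\epsilon)$.

*The MDP.* Let $\eta=1/\sqrt{18m}$, draw $\theta$ uniformly from $\{\pm1\}^k$, and put $p_i=(1+\eta\theta_i)/2\in[1/4,3/4]$. Actions do not affect the true dynamics. There are three kinds of agent.

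- There are $k$ *machines*. Machine $i$ remains in state 1 with probability $p_i$, and state 0 is absorbing.
- There are $k$ *blinkers*, which change state at every step.
- The rest are *operators*. They also change state at every step, and they form a fraction $w\ge1/2$ of the agents.

Under random actions, each row with state 1 is used at time 1 with probability $1/2$. Each row with state 0 is used at time 2 with probability at least $1/8$. So the MDP is simple.

*The policies.* With sums running over machines, define

$$Z_2(s)=\sum_ip_i\big(p_i-s^{(i)}\big),\qquad Z_3(s)=\sum_i\big(s^{(i)}-p_i^2\big),$$

$$Q_2=\{s:\text{all blinkers are }0,\ Z_2(s)\le0\},\qquad Q_3=\{s:\text{all blinkers are }1,\ Z_3(s)\le0\}.$$

Neither set contains the initial state. For $t\in\{2,3\}$, let $\pi^t$ have all operators play 1 in $Q_t$ and 0 elsewhere. Machines and blinkers always play 0. Then $U_M(\pi^t)=w\mu_t$ and $U_{\hat M}(\pi^t)=w\hat\mu_t$, where $\mu_t$ and $\hat\mu_t$ are the expected numbers of visits to $Q_t$ in $M$ and $\hat M$ during times $1,2,3$.

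In $M$ the blinkers read $1,0,1$, so $\mu_t=\Pr(Z_t(s_t)\le0)$. The variables $Z_2(s_2)$ and $Z_3(s_3)$ have mean zero. Their variances are $\sum p_i^3(1-p_i)$ and $\sum p_i^2(1-p_i^2)$, both at least $k/100$. Lemma 3.1 gives

$$\mu_t\ge\tfrac12-\epsilon\qquad(t=2,3).\tag{3}$$

Let $\pi^0$ have $j$ fixed operators always play 1 and all other agents play 0. Its utility is $3j/n$ under any dynamics. Since $w\epsilon\ge1/n$, we can choose $j$ with

$$w\big(\tfrac12-7\epsilon\big)<3j/n\le w\big(\tfrac12-4\epsilon\big).$$

By (3), $\pi^0$ is worse than each $\pi^t$ by at least $3w\epsilon>\epsilon$. Hence the learner fails on $\{\pi^0,\pi^t\}$ whenever

$$\hat\mu_t\le\tfrac12-7\epsilon.\tag{4}$$

We show that, with high probability, (4) holds for some $t$.

*The estimation error is large.* Let $\hat p_i$ be the model's probability that machine $i$ remains in state 1 under action 0. Generate that machine's transitions from $3m$ coin flips, one for each step of each trial. The model is a function of all these flips and the learner's randomness.

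By (2), the two possible laws of a machine's flips are at distance at most $1/2$. They can therefore be written as $P_\pm=\frac12P_0+\frac12P'_\pm$ with a common component $P_0$. Call a machine *hidden* if its flips came from $P_0$.

Given the hidden set, all flips and the learner's randomness, the signs $\theta_i$ of hidden machines are independent and uniform. So the number of hidden machines with $\theta_i\ne\mathrm{sign}(\hat p_i-\frac12)$, where $\mathrm{sign}(0)=1$, is Binomial$(k,1/4)$. Each of them has $|\hat p_i-p_i|\ge\eta/2$. By Hoeffding's inequality, with probability at least $1-e^{-k/32}$,

$$\sum_i(\hat p_i-p_i)^2\ge\frac k8\cdot\frac{\eta^2}4=\frac{k}{576m}\ge96\epsilon\sqrt k.\tag{5}$$

*The error shifts one of the sums.* Assume (5). In $\hat M$ the machines and blinkers evolve independently, since they always play 0 and the graph has no edges. If one of them is in state 1 at time 2 with probability $u$, then by stationarity it is in state 1 at time 3 with probability at least $u^2$. Therefore

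$$2\,\mathrm E_{\hat M}Z_2(s_2)+\mathrm E_{\hat M}Z_3(s_3)\ge\sum_i\big[2p_i(p_i-\hat p_i)+\hat p_i^2-p_i^2\big]=\sum_i(\hat p_i-p_i)^2.$$

So $\mathrm E_{\hat M}Z_t(s_t)\ge32\epsilon\sqrt k$ for some $t$. For this $t$, Lemma 3.1 gives

$$\Pr\nolimits_{\hat M}\big(Z_t(s_t)\le0\big)\le\tfrac12-8\epsilon.\tag{6}$$

*The model cannot compensate at the other time step.* Let $x_t$ and $y_t$ be the probabilities in $\hat M$ that the blinkers are all 0 and all 1, respectively, at time $t$. Since $u(1-u)\le\frac12$ and $u(1-u^2)\le\frac12$ on $[0,1]$, each of $x_2y_2$, $x_3y_3$ and $y_2x_3$ is at most $2^{-k}$.

If $\hat\mu_2<1/4$ or $\hat\mu_3<1/4$, then (4) already holds. Otherwise $x_2+x_3\ge1/4$ and $y_2+y_3\ge1/4$. Multiplying these inequalities by $y_2$ and $x_3$, respectively, gives $y_2,x_3\le8\cdot2^{-k}\le\epsilon$. Now

$$\hat\mu_2\le\Pr\nolimits_{\hat M}(Z_2(s_2)\le0)+x_3,\qquad\hat\mu_3\le\Pr\nolimits_{\hat M}(Z_3(s_3)\le0)+y_2,$$

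so (6) implies (4).

Thus under (5) the learner fails on at least one of the two classes. Its model does not depend on the class. Averaging over $\theta$ and $t$, some fixed choice has failure probability at least $\frac12(1-e^{-k/32})\ge0.49$. $\square$

For comparison, we next give lower bounds that hold for every learner, including those that see $\Pi$. The first shows that no algorithm achieves $O(\log n)$ for all classes.

**Theorem 3.3:** *Let $n$ be sufficiently large and $0<\epsilon\le1/64$. Suppose a learner uses $m$ trials and succeeds with probability at least $2/3$ on every simple MDP, for every class of the kind stated below.*

1. *For classes of size at most $K$, where $K\ge2$, it needs $m=\Omega(\min\{n,\log K\}/\epsilon^2)$.*
2. *For classes of VC dimension at most $v$, where $1\le v\le\sqrt n$, it needs $m=\Omega(v\log n/\epsilon^2)$.*
3. *For classes of size two, if its trials use uniformly random actions, it needs $m=\Omega(\log n)$.*

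*Parts 1 and 2 hold however the learner chooses its actions.*

**Proof.** Reserve one blinker and one agent that always moves to state 0. Their states $1,0,1$ and $1,0,0$ let a policy read the time from the joint state. Agents not otherwise described are blinkers. Coverage $1/8$ holds in each construction by considering times 1 and 2, as before.

*Part 1.* Let $k$ be the largest odd integer at most $\min\{n-2,\log_2K\}$, and put $\eta=32\epsilon/\sqrt k\le1/(2\sqrt k)$. For $\theta\in\{\pm1\}^k$, agent $i\le k$ moves to state 1 with probability $(1+\eta\theta_i)/2$, whatever its state and action.

For $z\in\{\pm1\}^k$, the policy $\pi^z$ has everyone play 1 at time 2 if most of the votes $z_i(2s^{(i)}-1)$ are positive. In all other cases everyone plays 0.

Changing one $z_i$ from $\theta_i$ to $-\theta_i$ lowers the utility by $\eta$ times the probability that the other votes tie. Pair each tied vote vector with its negative. The arithmetic-geometric mean inequality shows that the probability of a tie is at least

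$$(1-\eta^2)^{(k-1)/2}\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\frac78\cdot\frac1{\sqrt{2k}}\ge\frac1{2\sqrt k}.$$

So $\pi^z$ loses at least $16\epsilon/k$ per incorrect sign relative to $\pi^\theta$. Success requires at most $k/16$ incorrect signs, and the expected number of incorrect signs is therefore at most $\frac23\cdot\frac k{16}+\frac k3=\frac{3k}8$.

We finish with Assouad's argument [19]. For uniform $\theta$, (2) shows that each sign is incorrect with probability at least $\frac12(1-\eta\sqrt{9m/2})$. Hence $m\ge1/(72\eta^2)=\Omega(k/\epsilon^2)$.

*Part 2.* Repeat the construction with $k$ the largest odd integer at most $\log_2\binom{\lfloor n/2\rfloor}{v}$. Then $k=\Theta(v\log n)=o(n)$. Make $\lfloor n/2\rfloor$ of the unused agents *registers*, whose next state is $1-a^{(i)}$. Assign a distinct set $I(z)$ of $v$ registers to each $z$.

In the initial state, the new policy indexed by $z$ has exactly the agents in $I(z)$ play 1. At time 2, if the registers in state 0 form a set $I(z')$, it acts as $\pi^{z'}$. In all remaining states everyone plays 0.

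This policy has utility $U_M(\pi^z)+v/n$, so the bound $\Omega(k/\epsilon^2)$ still applies. The new policies differ only in the initial state, where each has exactly $v$ ones. Their VC dimension is therefore at most $v$.

*Part 3.* Give each of the $n-2$ unreserved agents an independent uniform bit. From state 1 under action 1 the agent moves to that bit, and in all other cases it moves to 0. For $b\in\{0,1\}$, policy $b$ has everyone play 1 at time 1. It has everyone play 1 at time 2 if these agents' states have parity $b$, and play 0 in all other cases. The two utilities differ by 1.

Under random actions, an agent plays 0 at the start of every trial with probability $2^{-m}$, and then its bit is never seen. If $2^m\le(n-2)/2$, this happens to some agent with probability at least $1-e^{-2}$. The parity is then uniform given the data. The learner fails with average probability at least $(1-e^{-2})/2>1/3$. $\square$

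## 4 Learning with time-split models

We now match these bounds on an arbitrary known graph. Fix an integer $L$, put $N=TL$, and keep the first $N$ observed outcomes of each row.

**Definition.** The **pooled model** uses the empirical distribution of a row's $N$ outcomes at every time step. The **time-split model** divides them into $T$ consecutive batches of size $L$, and uses the empirical distribution of batch $t$ at time $t$. Both models use the observed local rewards. If some row has fewer than $N$ outcomes, they may be defined arbitrarily.

Neither model depends on $\Pi$ except through the choice of $L$, and the pooled model is stationary.

For the analysis, give each row $c$ an independent *stack* $X_{c,1},X_{c,2},\dots$ of independent draws from $p_c$, and let the $l$-th use of the row return $X_{c,l}$. This generates the data with the correct law. We define $\hat M$ from the first $N$ entries of each stack and the true rewards. It equals the learner's model whenever every row has been used at least $N$ times.

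A **world** $W$ consists of an initial state and an outcome $W_{c,t}\in S$ for each row $c$ and time $t\le T$. Running $\pi$ with these outcomes gives a return $f_\pi(W)\in[0,T]$. A model with tables $q_{c,t}$ defines the law $\mathcal D\otimes\bigotimes_{c,t}q_{c,t}$ on worlds. The utility of $\pi$ in that model is the mean of $f_\pi$ under this law, because the agents use distinct rows and the entries for time $t$ are independent of the past.

Write $P$ for the law defined by $M$, $\hat P$ for the random law defined by $\hat M$, and $\bar P=\mathrm E\hat P$.

**Lemma 4.1:** *For either model, there are random worlds $W^1,\dots,W^L$ that are independent with law $\bar P$, and each of which has conditional law $\hat P$ given the stacks. In particular, for every $\pi$,*

$$U_{\hat M}(\pi)=\mathrm E\Big[\frac1L\sum_{l=1}^Lf_\pi(W^l)\ \Big|\ \text{stacks}\Big].\tag{7}$$

**Proof.** Draw the initial states independently from $\mathcal D$. For the time-split model, permute each batch uniformly and independently, and give world $l$ the $l$-th entry of every batch. Both properties follow.

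For the pooled model, permute the $N$ entries of each stack uniformly and independently, and cut them into $L$ blocks of length $T$. Independently for each row $c$ and each $l$, draw $J_1,\dots,J_T$ uniformly with replacement from $\{1,\dots,N\}$. Number their distinct values in order of first appearance. If $J_t$ receives number $g$, let $W^l_{c,t}$ be entry $g$ of block $l$.

Given the stacks, this draws the pattern of repeats of a sample with replacement and fills it using a sample without replacement. The result is $T$ independent draws from the empirical distribution, independently for each row. Unconditionally, a permuted stack still has independent entries. Different worlds use disjoint entries and independent patterns, so they are independent. $\square$

The next lemma is the source of the square root. Ruling out every repeated sample by a union bound would require $L$ of order $n$. Instead we show that many repeats can occur without being detectable.

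**Lemma 4.2:** *For the time-split model, $\bar P=P$. For the pooled model,*

$$\mathrm{TV}(\bar P,P)\le\frac{T\sqrt d}{2L}.$$

**Proof.** The time-split tables are independent and unbiased, which proves the first claim.

For the pooled model, $\bar P$ is the product of $\mathcal D$ and laws $\bar P_c$ on $S^T$, one per row. Fix a row and write $P_c=p_c^{\otimes T}$. In the preceding construction, call $t$ a *repeat* if $J_t\in\{J_1,\dots,J_{t-1}\}$. Let $\alpha$ be the probability of exactly one repeat, and $\beta$ the probability of at least two.

Given the earlier indices, $t$ is a repeat with probability at most $(t-1)/N$. With $\zeta=\binom T2/N$, this gives

$$\alpha+\beta\le\zeta,\qquad\beta\le\sum_{t<t'}\frac{(t-1)(t'-1)}{N^2}\le\frac{\zeta^2}2.$$

Given no repeat, the outcomes have law $P_c$. Given a particular pattern with one repeat, two outcomes are copies of one draw and the others are independent. This law has $\chi^2$ divergence $|\mathrm{supp}(p_c)|-1$ from $P_c$. By convexity, the law $P'$ given exactly one repeat satisfies $\chi^2(P'\|P_c)\le|S|-1$.

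The law given at most one repeat is $P_c+\lambda(P'-P_c)$, where $\lambda=\alpha/(1-\beta)\le\alpha+\beta\le\zeta$. Its $\chi^2$ divergence from $P_c$ is at most $\zeta^2(|S|-1)$. Convexity of $h^2$ now gives

$$h^2(\bar P_c,P_c)\le\zeta^2(|S|-1)+2\beta\le|S|\zeta^2.$$

Summing over rows yields $\mathrm{TV}(\bar P,P)^2\le d\zeta^2$. Finally, $\zeta\le T/(2L)$. $\square$

**Theorem 4.3:** *Let $\epsilon,\delta\in(0,1)$, let $\Pi$ be any class of at most $K$ policies, and put $\Lambda=\min\{\ln(4K/\delta),\,Td/\delta\}$. Choose*

$$L=\Big\lceil\frac{8T^2\Lambda}{\epsilon^2}\Big\rceil\ \text{ (time-split)},\qquad L=\Big\lceil\frac{8T^2\Lambda}{\epsilon^2}+\frac{2T^2\sqrt d}{\epsilon}\Big\rceil\ \text{ (pooled)}.$$

*Run an exploration policy of coverage $\kappa$ for*

$$m\ge\frac{2TL+8\ln(2d/\delta)}{\kappa}\tag{8}$$

*trials. With probability at least $1-\delta$, the model estimates the utility of every $\pi\in\Pi$ within $\epsilon/2$. In that case its best policy is $\epsilon$-optimal in $\Pi$.*

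*If $|A|=2$ and $\Pi$ has VC dimension at most $v\ge1$, the same conclusion holds for the time-split model with some*

$$L=O\Big(\frac{vT^3}{\epsilon^2\delta^2}\log\frac{2nvT}{\epsilon\delta}\Big).$$

**Proof.** The number of trials that use a given row dominates a Binomial$(m,\kappa)$ variable. By (8) and the Chernoff bound, it is less than $N$ with probability at most $e^{-m\kappa/8}\le\delta/(2d)$. So the learner's model equals $\hat M$ except with probability $\delta/2$. It remains to show that

$$\mathcal E=\max_{\pi\in\Pi}|U_{\hat M}(\pi)-U_M(\pi)|$$

exceeds $\epsilon/2$ with probability at most $\delta/2$.

Suppose first that $\Lambda=\ln(4K/\delta)$. Applying Jensen's inequality to (7), and then Hoeffding's lemma, gives for every real $\lambda$

$$\mathrm E\exp\big(\lambda(U_{\hat M}(\pi)-\mathrm E_{\bar P}f_\pi)\big)\le\exp\big(\lambda^2T^2/(8L)\big).$$

Thus $|U_{\hat M}(\pi)-\mathrm E_{\bar P}f_\pi|>\epsilon/4$ has probability at most $2e^{-L\epsilon^2/(8T^2)}\le\delta/(2K)$. By Lemma 4.2, the bias $|\mathrm E_{\bar P}f_\pi-U_M(\pi)|$ is zero for the time-split model and at most $T^2\sqrt d/(2L)\le\epsilon/4$ for the pooled model. A union bound completes this case.

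Suppose next that $\Lambda=Td/\delta$. An empirical distribution of at least $L$ draws has expected $\chi^2$ divergence at most $|S|/L$ from the true distribution. Summing over rows and times gives $\mathrm E\,\mathrm{TV}(\hat P,P)^2\le Td/L$. Since $\mathcal E\le T\cdot\mathrm{TV}(\hat P,P)$, Markov's inequality gives

$$\Pr(\mathcal E>\epsilon/2)\le\frac{4T^3d}{L\epsilon^2}\le\frac\delta2.$$

For the VC bound, fix $L$ worlds. Once the actions before time $t$ are fixed in all of them, the states at time $t$ are determined. By Sauer's lemma, $\Pi$ produces at most $(nL+1)^v$ patterns on the resulting $nL$ state-agent pairs. Hence it produces at most $G=(nL+1)^{vT}$ vectors of returns. By (7), Jensen's inequality, symmetrization and the finite-class Rademacher bound [15],

$$\mathrm E\,\mathcal E\le\mathrm E\max_{\pi\in\Pi}\Big|\frac1L\sum_lf_\pi(W^l)-\mathrm E_Pf_\pi\Big|\le2T\sqrt{\frac{2\ln(2G)}L}.$$

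For $L$ of the stated order this is at most $\epsilon\delta/4$, and Markov's inequality finishes the proof. $\square$

These bounds do not involve the radius of influence, which can be exponential in $T$. For fixed $T,|S|,|A|,B,\kappa$ and $\delta$, their orders are those in the following corollary, so they are already tight on simple MDPs.

**Corollary 4.4:** *Let $n$ be sufficiently large, $0<\epsilon\le1/64$ and $K\ge2$. Consider simple MDPs explored with uniformly random actions. The number of trials needed to succeed with probability $2/3$ on every such MDP and every class of size at most $K$ is*

$$\Theta\Big(\frac{\sqrt n}{\epsilon}+\frac{\min\{n,\log K\}}{\epsilon^2}\Big)\quad\text{for the best stationary-model learner,}$$

$$\Theta\Big(\log n+\frac{\min\{n,\log K\}}{\epsilon^2}\Big)\quad\text{for the best learner of any kind.}$$

*For classes of VC dimension at most $v$, with $1\le v\le\sqrt n$ and $\epsilon\ge1/n$, the best learner needs $\Theta(v\log n/\epsilon^2)$ trials.*

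**Proof.** The upper bounds follow from Theorem 4.3. Theorem 3.3 gives every lower-bound term except $\sqrt n/\epsilon$. That term follows from Theorem 3.2 when $\epsilon\ge30/\sqrt n$. Otherwise it is at most $30/\epsilon^2$, and part 1 of Theorem 3.3 covers it. $\square$

Theorem 3.2 restricts the learner to a stationary model fitted without seeing $\Pi$. Removing either restriction removes the $\sqrt n$ term. The time-split model removes the first.

To remove the second, choose the stationary model whose utilities on $\Pi$ are closest, in maximum norm, to the time-split estimates. The true MDP is a candidate. On the event of Theorem 4.3, the chosen model therefore evaluates all of $\Pi$ within $\epsilon$ and selects a $2\epsilon$-optimal policy. Fitting a model to its intended use, as advocated in [6], can thus save exponentially many trials even when the model class is correct.

## 5 Demonstration

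The policies in Theorem 3.2 depend on the unknown parameters, because they must defeat every estimator. Against maximum likelihood a fixed example suffices, and we can analyze it without simulation.

Take the simple MDP in which all $n$ agents are machines with $p_i=1/2$. The expected fractions in state 1 at times $1,2,3$ are $1,\frac12,\frac14$. Call a joint state *unusual* if its fraction is more than $2/\sqrt n$ from each of these three numbers.

The policy $\pi_{\rm alarm}$ has everyone play 1 in unusual states and 0 elsewhere. The policy $\pi_{\rm steady}$ has $\lfloor n/4\rfloor$ fixed agents always play 1 and the others play 0. Let $\hat M$ be the maximum likelihood model exactly as in [2]: it uses all observations, with uniform transitions and zero rewards for unobserved entries.

**Proposition 5.1:** *Let $n$ be sufficiently large, and collect $m$ trials with uniformly random actions, where $4\ln(400n)\le m\le\sqrt n/576$. With probability at least $0.98$, $\hat M$ strictly prefers $\pi_{\rm alarm}$ to $\pi_{\rm steady}$, although $\pi_{\rm alarm}$ is worse by more than $0.7$.*

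**Proof.** Hoeffding's inequality gives $U_M(\pi_{\rm alarm})\le4e^{-8}<0.002$. With the true rewards, $\pi_{\rm steady}$ has utility between $0.74$ and $0.75$ under any dynamics. The random policy has coverage $1/4$ here, so all rewards are learned exactly except with probability $4ne^{-m/4}\le0.01$.

Fix a machine. Let $\hat p$ and $\hat q$ be its estimated probabilities of moving to state 1 under action 0, from states 1 and 0 respectively. The first of these rows is used $N'\le3m$ times, and $\mathrm EN'\ge m/2$.

Let $\xi$ be the sum of that row's outcomes minus $N'/2$. This is a sum of martingale differences, so $\mathrm E\xi^2=\mathrm EN'/4\ge m/8$. Since $|\hat p-\frac12|\ge|\xi|/(3m)$,

$$\mathrm E\big(\hat p-\tfrac12\big)^2\ge\frac1{72m}\ge\frac8{\sqrt n}.$$

Now run the all-zero policy in $\hat M$. Over the randomness of both the data and this run, the machines are independent and identically distributed. Their probabilities of being in state 1 at times 2 and 3 are $u_2=\mathrm E\hat p$ and $u_3=\mathrm E[\hat p^2+(1-\hat p)\hat q]$. Hence

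$$\big(\tfrac12-u_2\big)+\big(u_3-\tfrac14\big)\ge\mathrm E\big(\hat p-\tfrac12\big)^2\ge\frac8{\sqrt n}.$$

So $|u_t-2^{1-t}|\ge4/\sqrt n$ for some $t\in\{2,3\}$. Also, $u_t$ depends only on $m$, and tends to $2^{1-t}$ as $m\to\infty$ by the law of large numbers and bounded convergence. For large $n$ it is therefore at least $4/\sqrt n$ from all of $1,\frac12,\frac14$.

By Hoeffding's inequality, the run avoids unusual states with probability at most $2e^{-8}<0.001$. By Markov's inequality, with probability at least $0.99$ over the data, the model reaches an unusual state with probability at least $0.9$.

The policy $\pi_{\rm alarm}$ agrees with the all-zero policy until the first unusual state, where it earns 1. Including the event that the rewards are exact, we have $U_{\hat M}(\pi_{\rm alarm})\ge0.9>U_{\hat M}(\pi_{\rm steady})$ with probability at least $0.98$. $\square$

The example also locates the gap in the proof of [2, Theorem 4.3]. At the last step, changing one agent's state can make the joint state unusual. This changes the value of $\pi_{\rm alarm}$ by 1, whereas that proof uses the bound $r(T)T/n=3/n$.

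Our matching upper bound for stationary models uses the same number of observations from every row. We have not proved it for the maximum likelihood model that uses all observations, whose row counts can depend on earlier outcomes. Our lower bounds are worst-case over policy classes, and make no claim about the particular class of all policies.
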